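# BOUNDED PENALTY PARAMETERS AND FEASIBLE LIMIT POINTS IN THE EXACT MULTIDIMENSIONAL PENALTY DCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen Dolgopolik's convergence theorem for the exact multidimensional penalty DCA in Banach spaces, which relies on a cap on the penalty parameters and allows infeasible limit points. We first remove its assumptions of separability and bounded constraint violation. We then remove the cap, assuming summable errors and scaling coefficients bounded above and away from zero. If the iterates stay in a set on which the data are bounded and Lipschitz and the constraints satisfy a regularity condition, then the parameters obey an explicit bound, the violations are summable, and all limit points are feasible and critical. Near a feasible point at which the linearised parts of the constraints are Fréchet differentiable, a local error bound is necessary and sufficient for the parameters to be bounded uniformly over Lipschitz objectives. We also cover classes of nonsmooth equality constraints and show that the constant $2/(1+\sqrt m)$ in our regularity test for $m$ constraints is optimal.

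*2020 Mathematics Subject Classification.* 65K05, 90C26, 90C48.

*Key words and phrases.* DCA, exact penalty function, multidimensional penalty parameter, error bound.

## 1. Introduction

The DCA minimises a difference of convex (DC) functions by repeatedly linearising the subtracted function; see the survey [16]. An inexact version in Hilbert spaces was recently analysed in [14]. Nonconvex constraints are usually handled by an exact penalty, and the main difficulty is then to show that the penalty parameter stays bounded.

For a scalar parameter in finite dimensions, this is known for inequality constraints under conditions of Mangasarian–Fromovitz type [7, 15] (see also [3]). The $O(\varepsilon^{-2})$ complexity bounds of [5, 10], which allow equality constraints, take boundedness of the parameter as a hypothesis. For safeguarded augmented Lagrangian methods, error bounds are known to govern the boundedness of the multiplier estimates; see [13] and the references therein. Burachik, Kaya and Price [4] gave each constraint its own parameter and increased it in proportion to the violation. The analyses of this rule in [4, 6] require approximate *global* minimisation of the penalty function.

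The closest earlier work is that of Dolgopolik [8], who combined this rule with the DCA in Banach spaces. His main result [8, Thm. 4.5] assumes bounded violations, vanishing errors and a penalty function that is bounded below. In a separable space, it shows that limit points are critical for the penalty function, and hence for the problem if they happen to be feasible. The parameters are bounded only because they are capped, and a cap that is too small can make every limit point infeasible.

The aim of this paper is to remove the cap and prove feasibility. Theorem 4.1 first recovers the conclusions of [8, Thm. 4.5] without separability or bounded violations. For summable errors and scaling coefficients bounded above and away from zero, we then prove the following.

- If the iterates stay in a set on which the data are bounded and Lipschitz and the constraints are regular (Definition 2.1), then the uncapped parameters are bounded, the violations and criticality gaps are summable, and all limit points are feasible and critical (Theorem 4.4).
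- For one constraint, regularity is also necessary for a bound that is uniform over Lipschitz objectives. For any number of constraints with differentiable linearised parts, such a bound holds near a feasible point exactly when a local error bound holds there (Theorem 4.6).
- If a feasible point is available as a safeguard and the objective is bounded below, then the violations tend to zero without any regularity. If the linearised parts also have Lipschitz derivatives, approximate KKT residuals vanish along a set of iterations of density one (Theorem 4.7).

The obstacle specific to several parameters is imbalance: a large weight on a satisfied equality can block progress on a violated constraint with a small weight. We show that the update cannot keep the weights poorly aligned with the violations while they grow. Regularity is therefore needed only for aligned weights. For several general nonsmooth constraints our necessary and sufficient conditions differ, and we do not claim convergence of the whole sequence of iterates.

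Section 2 introduces the regularity condition and ways to verify it. The method is stated in Section 3 and analysed in Section 4. Section 5 contains examples.

## 2. Criticality and regularity of constraints

Let $X$ be a real Banach space with closed unit ball $\mathbb B$. We study the problem
$$
\min f_0(x)\quad\text{s.t.}\quad f_i(x)\le 0,\ i\in\mathcal I,\qquad f_j(x)=0,\ j\in\mathcal E,\qquad x\in A. \tag{$\mathcal P$}
$$
Here $\mathcal I$ and $\mathcal E$ partition $\{1,\dots,m\}$, the set $A$ is closed and convex, and $f_k=g_k-h_k$ with continuous convex $g_k,h_k\colon X\to\mathbb R$. The feasible set $\Omega$ is nonempty. Put
$$
\psi^{(i)}=\max\{f_i,0\},\quad \psi^{(j)}=|f_j|,\quad \varphi=\|\psi\|_1,\quad \Psi_\tau=f_0+\langle\tau,\psi\rangle .
$$
A *local error bound* holds at $\bar x\in\Omega$ if $\operatorname{dist}(x,\Omega)\le\kappa\varphi(x)$ for some $\kappa$ and all $x\in A$ near $\bar x$.

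We use the convex subdifferential calculus and the following standard facts [18, 19]. A continuous convex function $h$ is locally Lipschitz, and $h'(x;\xi)$ is jointly upper semicontinuous. If $h$ is Fréchet differentiable at $\bar x$, then all subgradients at $x$ tend to $\nabla h(\bar x)$ in norm as $x\to\bar x$. We also use Ekeland's principle [9]: if $F$ is continuous, $\alpha,t>0$, $x\in A$ and $F(x)\le\inf_AF+\alpha t$, then some $z\in A$ with $\|z-x\|\le t$ minimises $F+\alpha\|\cdot-z\|$ on $A$.

Associate with each inequality the *pair* $(g_i,h_i)$, and with each equality the two pairs $(g_j,h_j)$ and $(h_j,g_j)$. We call the second members of these pairs the *linearised functions*. Let $\mathcal V(x)$ be the set of collections $V$ consisting of $v_0\in\partial h_0(x)$ and one $v_p\in\partial h(x)$ for each pair $p=(g,h)$. Given $x$ and $V$, define
$$
c_p(z)=g(z)-h(x)-\langle v_p,z-x\rangle=(g-h)(z)+R_p(z),
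$$
where $R_p(z)=h(z)-h(x)-\langle v_p,z-x\rangle\ge0$. Define $R_0$ in the same way from $h_0$ and $v_0$.

Let $\Gamma^{(k)}(z,x,V)$ be the maximum of $0$ and the values $c_p(z)$ over the pairs of the $k$th constraint, and set
$$
M_\tau(z,x,V)=g_0(z)-\langle v_0,z-x\rangle+\langle\tau,\Gamma(z,x,V)\rangle .
$$
This is the convex model of [8], because the two functions $c_p$ of an equality have a nonnegative sum. We have $\Gamma(z,x,V)\ge\psi(z)$, and hence
$$
M_\tau(z,x,V)-h_0(x)\ge\Psi_\tau(z)+R_0(z), \tag{2.1}
$$
with equality in both relations at $z=x$. The *criticality gap* is
$$
\Delta_\tau(x,V)=M_\tau(x,x,V)-\inf_{z\in A}M_\tau(z,x,V).
$$

As in [8], $x\in A$ is *generalised critical* for $\tau$ if $\Delta_\tau(x,V)=0$ for some $V\in\mathcal V(x)$. A point $x\in\Omega$ is *critical* if
$$
0\in\partial g_0(x)-v_0+\sum_{p=(g,h)}\mu_p\big(\partial g(x)-v_p\big)+N_A(x)
$$
for some $V\in\mathcal V(x)$ and $\mu_p\ge0$ with $\mu_p(g-h)(x)=0$, where $N_A$ is the normal cone. Feasible generalised critical points are critical [8, Lemma 4.2].

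Let $\Lambda$ be the unit simplex in $\mathbb R^m$. For $x\in A\setminus\Omega$, $V\in\mathcal V(x)$ and $\lambda\in\Lambda$, put $u(x)=\psi(x)/\varphi(x)$ and
$$
\delta(x,V,\lambda)=\frac1{\varphi(x)}\sup\big\{\langle\lambda,\psi(x)-\Gamma(z,x,V)\rangle \bigm| z\in A,\ \|z-x\|\le\varphi(x)\big\}.
$$
This quantity does not depend on the objective. By convexity,
$$
\langle\lambda,\psi(x)-\Gamma(z,x,V)\rangle\le\delta(x,V,\lambda)\max\{\varphi(x),\|z-x\|\}\qquad\forall z\in A. \tag{2.2}
$$

**Definition 2.1.** A weight $\lambda\in\Lambda$ is *$\eta$-aligned* at $x\in A\setminus\Omega$ if
$$\langle\lambda,u(x)\rangle\ge(1-\eta)\|\lambda\|_2^2 .$$
The constraints are *regular on* $D\subseteq A$ if there are $\sigma>0$ and $\eta\in(0,1)$ such that $\delta(x,V,\lambda)\ge\sigma$ for all $x\in D\setminus\Omega$, all $V\in\mathcal V(x)$ and all $\lambda$ that are $\eta$-aligned at $x$. They are *regular near* $\bar x$ if they are regular on $A\cap U$ for some neighbourhood $U$ of $\bar x$.

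The following test does not involve weights.

**Lemma 2.2.** *Let $\kappa>0$ and $0\le\theta<\theta_m:=2/(1+\sqrt m)$. Suppose that for all $x\in D\setminus\Omega$ and $V\in\mathcal V(x)$ there is $z\in A$ with*
$$
\|z-x\|\le\kappa\varphi(x),\qquad\|\Gamma(z,x,V)\|_1\le\theta\varphi(x). \tag{2.3}
$$
*Then the constraints are regular on $D$.*

*Proof.* Let $\lambda\in\Lambda$ and $t=\|\lambda\|_\infty\ge1/m$. For $m\ge2$,
$$
\|\lambda\|_2^2\ge t^2+\frac{(1-t)^2}{m-1}=\frac{mt^2+1-2t}{m-1}\ge\frac{2(\sqrt m-1)t}{m-1}=\theta_mt .
$$
The bound $\|\lambda\|_2^2\ge\theta_mt$ is trivial for $m=1$. Choose $\eta\in(0,1)$ with $\alpha:=(1-\eta)\theta_m-\theta>0$. If $\lambda$ is $\eta$-aligned, then $\langle\lambda,\psi(x)-\Gamma(z,x,V)\rangle\ge\alpha t\varphi(x)$. By (2.2), $\delta(x,V,\lambda)\ge\alpha/(m\max\{1,\kappa\})$. □

**Proposition 2.3.** *Each of the following conditions implies regularity near $\bar x\in\Omega$.*

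1. *A local error bound holds at $\bar x$, and the linearised functions are Fréchet differentiable at $\bar x$.*
2. *Condition 1 holds for the system obtained by deleting the inequalities in some $J\subseteq\mathcal I$. Moreover, there is $\xi\in A-\bar x$ such that $g'(\bar x;\xi)+h'(\bar x;-\xi)\le0$ for all pairs with $g(\bar x)=h(\bar x)$, with strict inequality for those in $J$.*
3. *Each linearised function is the maximum of finitely many continuous convex pieces that are Fréchet differentiable at $\bar x$, and $\operatorname{dist}(x,\Omega_x)\le\kappa\varphi(x)$ for some $\kappa$ and all $x\in A$ near $\bar x$. Here $\Omega_x$ is the set of feasible points at which all pieces active at $x$ are active.*
4. *The set $A$ is a polyhedron, and $g_k,h_k$, $k\ge1$, are maxima of finitely many continuous affine functions.*

*Proof.* For $x\in A\setminus\Omega$ tending to $\bar x$, we find $z\in A$ with $\|z-x\|=O(\varphi(x))$ and $\|\Gamma(z,x,V)\|_1=o(\varphi(x))$, uniformly in $V$. Lemma 2.2 then applies. If $h$ is Fréchet differentiable at $\bar x$, $v\in\partial h(x)$ and $v'\in\partial h(z)$, then
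$$
0\le h(z)-h(x)-\langle v,z-x\rangle\le\langle v'-v,z-x\rangle=o(\|z-x\|)\quad\text{as }x,z\to\bar x. \tag{2.4}
$$

1\. Take $z\in\Omega$ with $\|z-x\|\le2\kappa\varphi(x)$. By (2.4), $c_p(z)\le R_p(z)=o(\varphi(x))$ for all $p$.

2\. Pairs with $g(\bar x)<h(\bar x)$ can be ignored, since for them $c_p(z)<0$ when $x$ and $z$ are near $\bar x$. Part 1 gives $z_1\in A$ with $\|z_1-x\|=O(\varphi(x))$ and $c_p(z_1)\le o(\varphi(x))$ for the pairs outside $J$. For the pairs in $J$, local Lipschitz continuity gives $c_p(z_1)\le C\varphi(x)$.

Fix $t>0$ and put $\xi_1=\bar x+\xi-z_1$ and $z=z_1+t\varphi(x)\xi_1$. Then $z\in A$ for $x$ near $\bar x$, and $\xi_1\to\xi$. Convexity and upper semicontinuity yield
$$
\frac{c_p(z)-c_p(z_1)}{t\varphi(x)}\le g'(z;\xi_1)+h'(x;-\xi_1)\le g'(\bar x;\xi)+h'(\bar x;-\xi)+o(1).
$$
For a sufficiently large fixed $t$ we obtain $c_p(z)\le o(\varphi(x))$ for every pair.

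3\. Take $z\in\Omega_x$ with $\|z-x\|\le2\kappa\varphi(x)$. Each $v_p$ is a convex combination of subgradients of pieces active at $x$. These pieces are active at $z$, so $R_p(z)$ is the same combination of their remainders. It is $o(\varphi(x))$ by (2.4).

4\. For $x\in A$ near $\bar x$, all pieces active at $x$ are active at $\bar x$, so $\bar x\in\Omega_x$. The set $\Omega_x$ is given by three groups of affine inequalities: those defining $A$, those keeping the pieces active, and $a\le a'$ for each pair $(g,h)$, each piece $a$ of $g$ and each piece $a'$ of $h$ active at $x$. The point $x$ violates only the last group, and by at most $\varphi(x)$.

By Hoffman's lemma [11], the distance to the solution set of a consistent finite affine system is at most a constant times its largest violation. The lemma applies in $X$ by working in a finite dimensional complement of the common kernel of the functionals. Only finitely many systems occur, so condition 3 holds. □

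Condition 2 contains the Mangasarian–Fromovitz condition, and conditions 3 and 4 allow nonsmooth equalities. There is also a version of condition 1 for noncompact sets. Write $D_\rho=\{x\in D\mid\varphi(x)\le\rho\}$.

**Proposition 2.4.** *Suppose that for some $\kappa,\rho_0,r>0$ we have $\operatorname{dist}(x,\Omega)\le\kappa\varphi(x)$ on $D_{\rho_0}$, and the linearised functions have uniformly continuous derivatives on $D+r\mathbb B$. Then the constraints are regular on $D_\rho$ for some $\rho>0$.*

*Proof.* Choose $z$ as in part 1 above. Uniform continuity gives $R_p(z)=o(\varphi(x))$ as $\varphi(x)\to0$, uniformly in $x\in D$. Apply Lemma 2.2. □

## 3. Exact multidimensional penalty DCA with an optional cap

We analyse the following form of the method of [8].

> **Algorithmic Pattern 1.**
>
> **Initialization.** Take $x_0\in A$, $\tau_0\in(0,\infty)^m$, $\tau_{\max}\in[\|\tau_0\|_\infty,+\infty]$ and tolerances $\varepsilon_n\ge0$. Repeat the next two steps for $n=0,1,\dots$
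>
> **Main Step.** Take $V_n\in\mathcal V(x_n)$. Find an $\varepsilon_n$-minimiser $y_n$ of $M_{\tau_n}(\cdot,x_n,V_n)$ on $A$ whose value does not exceed the value at $x_n$. Take any $x_{n+1}\in A$ with $\Psi_{\tau_n}(x_{n+1})\le\Psi_{\tau_n}(y_n)$.
>
> **Penalty Update.** Take $\gamma_n>0$ and put $\tau^{(k)}_{n+1}=\min\{\tau_n^{(k)}+\gamma_n\psi^{(k)}(x_{n+1}),\tau_{\max}\}$ for all $k$.

*Remark 3.1.* (i) In [8], $x_{n+1}=y_n$ and $\tau_{\max}<\infty$. There a parameter may overshoot the cap once before it is reset. A tail of any such run is a run of Algorithmic Pattern 1, and the two update rules agree until the cap is exceeded.

(ii) The freedom in choosing $x_{n+1}$ permits a monotone line search, as in the boosted DCA [2], and the safeguard of Theorem 4.7.

Throughout, we write
$$
S_n=\|\tau_n\|_1,\quad\lambda_n=\tau_n/S_n,\quad\Delta_n=\Delta_{\tau_n}(x_n,V_n),\quad d_n=\Psi_{\tau_n}(x_n)-\Psi_{\tau_n}(x_{n+1}).
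$$

**Lemma 3.2.** *With $R_0$ formed at $(x_n,V_n)$, one has*
$$
d_n\ge\max\{\Delta_n-\varepsilon_n,0\}+R_0(y_n), \tag{3.1}
$$
$$
\sum_{n=0}^N(\Delta_n-\varepsilon_n)\le\Psi_{\tau_0}(x_0)-\Psi_{\tau_N}(x_{N+1})+\sum_{n=1}^N\langle\tau_n-\tau_{n-1},\psi(x_n)\rangle. \tag{3.2}
$$

*Proof.* The model decreases from $x_n$ to $y_n$ by at least $\max\{\Delta_n-\varepsilon_n,0\}$, so (2.1) gives (3.1). The right-hand side of (3.2) equals $\sum_{n=0}^Nd_n$. □

## 4. Convergence analysis

We begin with bounded parameters. Call a convex function $h$ *uniformly convex* if there is a nondecreasing $\omega$, with $\omega(0)=0$ and $\omega>0$ on $(0,\infty)$, such that
$$h(z)\ge h(x)+\langle v,z-x\rangle+\omega(\|z-x\|)\qquad\forall x,z\in X,\ v\in\partial h(x).$$
The statements on weak limits use the following condition.

**(C)** The subdifferentials of $h_0$ and of the linearised functions map bounded sets into relatively norm compact sets.

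**Theorem 4.1.** *Suppose that $\{\tau_n\}$ is bounded, $\varepsilon_n\to0$, and $\Psi_{\tau_{n_0}}$ is bounded below on the set of iterates for some $n_0$. Then:*

1. *$\{\tau_n\}$ converges to some $\tau_*$, $\sum d_n<\infty$ and $\Delta_n\to0$; if $\sum\varepsilon_n<\infty$, then $\sum\Delta_n<\infty$;*
2. *if $h_0$ is uniformly convex, then $\|y_n-x_n\|\to0$;*
3. *every limit point of $\{x_n\}$ is generalised critical for $\tau_*$, and is critical if it is feasible;*
4. *under (C), statement 3 holds for weak limits of subsequences; if also $g_0$ is uniformly convex, then every weakly convergent subsequence converges in norm.*

*Proof.* 1. The sequence $\{\tau_n\}$ is nondecreasing, so it converges. Let $b$ be the assumed lower bound and put $F_n=\Psi_{\tau_n}(x_n)-b$, which is nonnegative for $n\ge n_0$. Let $\mathcal K=\{k\mid\tau_*^{(k)}>\tau_{n_0}^{(k)}\}$. There is $c>0$ such that $\tau_n^{(k)}-\tau_{n_0}^{(k)}\ge c$ for $k\in\mathcal K$ and large $n$. For these $n$,
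$$
c\sum_{k\in\mathcal K}\psi^{(k)}(x_{n+1})\le\Psi_{\tau_n}(x_{n+1})-\Psi_{\tau_{n_0}}(x_{n+1})\le F_n .
$$
The other parameters do not change after $n_0$. Therefore
$$
F_{n+1}\le\Big(1+\frac{S_{n+1}-S_n}{c}\Big)F_n-d_n .
$$
Since $\sum(S_{n+1}-S_n)<\infty$, the sequence $\{F_n\}$ is bounded, and summation gives $\sum d_n<\infty$. The remaining claims follow from (3.1).

2\. By (3.1), $\omega(\|y_n-x_n\|)\le d_n\to0$.

3 and 4. Let a subsequence converge to $x_*$. If it converges in norm, the subgradients are bounded along it, and the Banach–Alaoglu theorem gives a *subnet* on which $V_n\to V_*$ weakly\*. If it converges weakly and (C) holds, pass to a subsequence on which $V_n\to V_*$ in norm.

Let $h$ be $h_0$ or a linearised function, with subgradients $v_n\to v_*$. In both cases $\langle v_n,z-x_n\rangle\to\langle v_*,z-x_*\rangle$ for every $z$. Weak lower semicontinuity and the inequality $h(x_n)\le h(x_*)+\langle v_n,x_n-x_*\rangle$ give $h(x_n)\to h(x_*)$. Hence $V_*\in\mathcal V(x_*)$ and
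$$
\Gamma(z,x_n,V_n)\to\Gamma(z,x_*,V_*)\qquad\forall z\in X. \tag{4.1}
$$
Also $x_*\in A$, $\liminf g_0(x_n)\ge g_0(x_*)$ and $\liminf\psi^{(k)}(x_n)\ge\psi^{(k)}(x_*)$. Passing to the limit in
$$
g_0(x_n)+\langle\tau_n,\psi(x_n)\rangle\le M_{\tau_n}(z,x_n,V_n)+\Delta_n,\qquad z\in A,
$$
we obtain $\Delta_{\tau_*}(x_*,V_*)=0$.

The choice $z=x_*$ also gives $\limsup g_0(x_n)\le g_0(x_*)$. If $g_0$ is uniformly convex and $w\in\partial g_0(x_*)$, then
$$\omega(\|x_n-x_*\|)\le g_0(x_n)-g_0(x_*)-\langle w,x_n-x_*\rangle\to0 .$$
The argument applies to every subsequence of the given subsequence, which therefore converges in norm. □

We now prove that the parameters are bounded. The following assumption is in force for the rest of this section.

**Assumption 4.2.** One has $0<\gamma_-\le\gamma_n\le\gamma_+$ for all $n$, and $\sum\varepsilon_n\le\bar\varepsilon<\infty$.

This covers constant $\gamma_n$ and, for bounded violations, rule (3.4) of [8].

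Call $D\subseteq A$ *admissible* if there are $b\in\mathbb R$, $L\ge0$ and $0<r\le\Phi$ such that $f_0\ge b$ and $\varphi\le\Phi$ on $D$, and
$$
g_0(z)-g_0(x)-\langle v_0,z-x\rangle\le L\|z-x\|\qquad\forall x\in D,\ v_0\in\partial h_0(x),\ z\in x+r\mathbb B .
$$
Every relatively compact subset of $A$ is admissible. So is every bounded subset, if all $g_k,h_k$ are bounded on bounded sets. Given these constants, $\sigma>0$ and $\eta\in(0,1)$, put
$$
B=\Psi_{\tau_0}(x_0)-b+\bar\varepsilon,\qquad H=\frac{2\gamma_+\Phi}{r\sigma},\qquad K=(2\sqrt m)^{1/\eta},
$$
$$
T=\max\big\{S_0,\ 2L/\sigma,\ \gamma_+\Phi,\ \sqrt{2HB},\ 4H\Phi K\big\}.
$$

**Lemma 4.3.** *Let $x_0,\dots,x_{N+1}$ lie in an admissible set and let $\tau_{\max}\ge2KT$. Suppose that $\delta(x_n,V_n,\lambda_n)\ge\sigma$ for each $n\le N$ such that $x_n\notin\Omega$ and $\lambda_n$ is $\eta$-aligned at $x_n$. Then $S_N\le KT$.*

*Proof.* Otherwise we may take $N$ to be the first index with $S_N>KT$. Since $S_{N-1}+\gamma_+\Phi\le2KT$, no truncation has occurred, and $S_N\le2KT$. Put $a_n=S_n-S_{n-1}=\gamma_{n-1}\varphi(x_n)$. By (3.2),
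$$
\sum_{n=0}^N\Delta_n\le B+\Phi S_N\le B+2\Phi KT. \tag{4.2}
$$
Consider the potential
$$P_n=\|\tau_n\|_2\,S_n^{\eta-1},$$
and let $n_0<N$ be the last index with $S_{n_0}\le T$. Since $S_n/\sqrt m\le\|\tau_n\|_2\le S_n$,
$$
P_{n_0}\le T^\eta,\qquad P_N>(KT)^\eta/\sqrt m=2T^\eta. \tag{4.3}
$$
We estimate $P_n-P_{n-1}$ for $n_0<n\le N$. It is zero if $x_n\in\Omega$. Otherwise $\tau_n-\tau_{n-1}=a_nu(x_n)$, and there are two cases.

*Case 1: $\lambda_n$ is not $\eta$-aligned at $x_n$.* Then $\langle\tau_n,u(x_n)\rangle\le(1-\eta)\|\tau_n\|_2^2/S_n$. Convexity of the norm and Bernoulli's inequality give
$$
\frac{\|\tau_{n-1}\|_2}{\|\tau_n\|_2}\ge1-\frac{a_n\langle\tau_n,u(x_n)\rangle}{\|\tau_n\|_2^2}\ge1-(1-\eta)\frac{a_n}{S_n}\ge\Big(\frac{S_{n-1}}{S_n}\Big)^{1-\eta}.
$$
Thus $P_n\le P_{n-1}$.

*Case 2: $\lambda_n$ is $\eta$-aligned at $x_n$.* For $z\in A$ with $\|z-x_n\|\le\varphi(x_n)$, the point $x_n+(r/\Phi)(z-x_n)$ lies in $A\cap(x_n+r\mathbb B)$. Evaluating the model there and using convexity of $\Gamma$, we get
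$$
\Delta_n\ge\frac r\Phi\Big(S_n\langle\lambda_n,\psi(x_n)-\Gamma(z,x_n,V_n)\rangle-L\varphi(x_n)\Big).
$$
Take the supremum over $z$. Since $S_n>T\ge2L/\sigma$,
$$
\Delta_n\ge\frac r\Phi(\sigma S_n-L)\varphi(x_n)\ge\frac{S_na_n}{H}.
$$
As $S_{n-1}^{\eta-1}\ge S_n^{\eta-1}$ and $\|\tau_n\|_2-\|\tau_{n-1}\|_2\le a_n$, it follows that
$$
P_n-P_{n-1}\le a_nS_n^{\eta-1}\le HT^{\eta-2}\Delta_n .
$$

Summing over $n$ and using (4.2) and (4.3), we find $T^2<HB+2H\Phi KT$. By the definition of $T$, each term on the right is at most $T^2/2$. This is a contradiction. □

We can now state the main result.

**Theorem 4.4.** *Let Assumption 4.2 hold. Suppose that $\{x_n\}$ lies in an admissible set on which the constraints are regular with constants $\sigma$ and $\eta$. If $\tau_{\max}=+\infty$, or more generally $\tau_{\max}\ge2KT$, then:*

1. *no parameter is ever truncated, $\|\tau_n\|_1\le KT$ for all $n$, and all conclusions of Theorem 4.1 hold;*
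2. *one has*
$$\sum_{n\ge1}\varphi(x_n)\le\frac{KT}{\gamma_-},\qquad\sum_{n\ge0}\Delta_n\le B+\Phi KT,$$
*so $\varphi(x_n)+\Delta_n>\varepsilon$ for only $O(1/\varepsilon)$ indices $n$;*
3. *every limit point of $\{x_n\}$ is feasible and critical for $(\mathcal P)$; under (C), so is every weak limit of a subsequence.*

*Proof.* Lemma 4.3 gives $S_n\le KT$, and then $S_n+\gamma_+\Phi\le\tau_{\max}$ excludes truncation. Theorem 4.1 applies because $\Psi_{\tau_0}\ge b$ on the iterates. Statement 2 follows from $\gamma_-\varphi(x_n)\le S_n-S_{n-1}$ and (3.2). In particular $\varphi(x_n)\to0$. The proof of Theorem 4.1 showed that $\varphi(x_*)\le\liminf\varphi(x_n)$ at the limits in question, which gives statement 3. □

If regularity is known only at feasible points, the method can fail in just one way.

**Corollary 4.5.** *Let Assumption 4.2 hold, let $\tau_{\max}=+\infty$, and let $\{x_n\}$ be relatively compact. Suppose that the constraints are regular near each feasible limit point, for instance by Proposition 2.3. Then exactly one of the following holds:*

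1. *$\{\tau_n\}$ is bounded, $\sum(\varphi(x_n)+\Delta_n)<\infty$, and all limit points are feasible and critical;*
2. *some infeasible limit point $x_*$ minimises $\langle\lambda,\Gamma(\cdot,x_*,V_*)\rangle$ on $A$ for some $V_*\in\mathcal V(x_*)$ and $\lambda\in\Lambda$ with*
$$\langle\lambda,\psi(x_*)\rangle\ge\|\lambda\|_2^2\,\varphi(x_*)\ge\varphi(x_*)/m .$$

*Proof.* If $\{S_n\}$ is bounded, then $\sum\varphi(x_n)<\infty$, and Theorem 4.1 gives alternative 1.

Otherwise apply Lemma 4.3 to the tails of the run with $\sigma=\eta=1/s$, $s=2,3,\dots$ We obtain indices $n_s\to\infty$ such that $x_{n_s}\notin\Omega$, the weight $\lambda_{n_s}$ is $(1/s)$-aligned, and $\delta(x_{n_s},V_{n_s},\lambda_{n_s})<1/s$. We may assume that $x_{n_s}\to x_*$ and $\lambda_{n_s}\to\lambda$. The constraints are not regular near $x_*$, so $x_*\notin\Omega$. By continuity, $\lambda$ is $0$-aligned at $x_*$. Passing to the limit in (2.2) along a subnet satisfying (4.1) gives alternative 2. □

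We turn to necessity. Fix $\tau_0$, $\gamma_n\equiv\gamma$ and $\tau_{\max}=+\infty$. Say that the parameters are *uniformly bounded on* $D$ if for every $\ell>0$ there is $C$ with the following property: $S_N\le C$ for all $\ell$-Lipschitz convex $g_0,h_0$ and all finite runs with $x_0,\dots,x_{N+1}\in D$ and $\sum_{n\le N}\varepsilon_n\le1$.

**Theorem 4.6.**

1. *Let $D\subseteq A$ be bounded, and let $g_k,h_k$, $k\ge1$, be Lipschitz on $D+r\mathbb B$ for some $r>0$. Regularity on $D$ implies uniform boundedness on $D$, which in turn implies*
$$\inf\{\delta(x,V,u(x))\mid x\in D\setminus\Omega,\ V\in\mathcal V(x)\}>0. \tag{4.4}$$
*For $m=1$ the three properties are equivalent.*
2. *If the parameters are uniformly bounded on a neighbourhood of $\bar x\in\Omega$ in $A$, then a local error bound holds at $\bar x$. The converse is true if the linearised functions are Fréchet differentiable at $\bar x$.*

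*Proof.* 1. Let $\Phi>0$ bound $\varphi$ on $D$. The first implication is Lemma 4.3 with $L=2\ell$ and $B\le2\ell\operatorname{diam}D+S_0\Phi+1$.

Suppose that (4.4) fails. Fix $Q>0$ and choose $\alpha>0$ with $\alpha Q\max\{1,Q/\gamma+\Phi\}\le1$. Take $x$ and $V$ with $\delta(x,V,u(x))\le\alpha$. Let $L_1$ be a Lipschitz constant of all $\psi^{(k)}$ on $D+r\mathbb B$. The inequality
$$\Gamma^{(k)}(z,x,V)\ge\psi^{(k)}(x)-L_1\|z-x\|$$
holds for $z$ near $x$, and hence for all $z$ by convexity.

Take $g_0=\ell\|\cdot-x\|$ and $h_0=0$, where $\ell=1+L_1S_0$. For $\tau=\tau_0+tu(x)$ with $0\le t\le Q$, inequality (2.2) gives
$$
\Delta_\tau(x,V)\le\sup_{z\in A}\big(-\|z-x\|+\alpha Q(\varphi(x)+\|z-x\|)\big)\le\alpha Q\varphi(x).
$$
Put $N=\lfloor Q/(\gamma\varphi(x))\rfloor$ and $\varepsilon_n=\alpha Q\varphi(x)$. Then $x_0=\dots=x_{N+1}=x$ is a run with $\sum_{n\le N}\varepsilon_n\le1$ and $S_N\ge Q-\gamma\Phi$. Since $Q$ is arbitrary and $\ell$ is fixed, uniform boundedness fails.

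For $m=1$ we have $\Lambda=\{1\}$, so (4.4) coincides with regularity.

2\. The converse follows from Proposition 2.3 and part 1. For the direct statement we use the standard variational argument for error bounds (cf. [12]). Suppose that no error bound holds, and fix $\alpha>0$. There are points $x'\in A$ arbitrarily close to $\bar x$ with $\|\psi(x')\|_2<\frac\alpha2\operatorname{dist}(x',\Omega)$. Ekeland's principle gives $x\in A$ with $\|x-x'\|\le\frac12\operatorname{dist}(x',\Omega)$ that minimises $\|\psi(\cdot)\|_2+\alpha\|\cdot-x\|$ on $A$. This point is infeasible and arbitrarily close to $\bar x$.

For $z\in A$, $V\in\mathcal V(x)$ and $t\in(0,1]$, convexity of $\Gamma$ and the inequalities $\Gamma\ge\psi\ge0$ imply
$$
\big\|\psi(x)+t\big(\Gamma(z,x,V)-\psi(x)\big)\big\|_2\ge\|\psi(x+t(z-x))\|_2\ge\|\psi(x)\|_2-\alpha t\|z-x\| .
$$
Differentiating at $t=0$ and using $\|\psi(x)\|_2\le\varphi(x)$, we get $\delta(x,V,u(x))\le\alpha$. Thus (4.4) fails on every small neighbourhood of $\bar x$, and part 1 completes the proof. □

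Finally, suppose that a point $\hat x\in\Omega$ is known. Following an idea of Lu and Zhang [17], let $x_{n+1}$ be whichever of $y_n$ and $\hat x$ has the smaller value of $\Psi_{\tau_n}$. Then
$$
\Psi_{\tau_n}(x_{n+1})\le f_0(\hat x)\qquad\forall n. \tag{4.5}
$$

**Theorem 4.7.** *Let Assumption 4.2 and (4.5) hold, let $\tau_{\max}=+\infty$, and let $f_0$ be bounded below on $A$. Put $\nu_n=\sqrt{S_n\Delta_n}$.*

1. *Without any regularity assumption, $\varphi(x_n)\to0$, $S_n=O(\sqrt n)$ and*
$$\frac1N\sum_{n=1}^N\big(\varphi(x_n)+\nu_n^2\big)=O\Big(\frac{\log N}{\sqrt N}\Big).$$
*In particular, $\nu_n\to0$ along a set of indices of density one.*
2. *If the linearised functions have $\beta$-Lipschitz derivatives, then for each $n$ there are $z_n\in A$ and $\mu_p\ge0$ such that $\|z_n-x_n\|\le\nu_n/S_n$ and*
$$
\operatorname{dist}\Big(0,\ \partial g_0(z_n)-\partial h_0(x_n)+\sum_{p=(g,h)}\mu_p\big(\partial g(z_n)-\nabla h(z_n)\big)+N_A(z_n)\Big)\le(1+\beta)\nu_n,
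$$
$$
\sum_{p=(g,h)}\mu_p\max\{(h-g)(z_n),0\}\le\frac{\beta\nu_n^2}{2S_n}.
$$
3. *If the iterates lie in an admissible set $D$ and the constraints are regular on $D_\rho$ for some $\rho>0$, then Theorem 4.4 applies to a tail of the run.*

*Proof.* 1. By (4.5), $\langle\tau_n,\psi(x_{n+1})\rangle\le C_0:=f_0(\hat x)-\inf_Af_0$. Since $\tau_n\ge\tau_0$, the violations $\varphi(x_n)$ are bounded by some $\Phi$. Hence
$$\|\tau_{n+1}\|_2^2\le\|\tau_n\|_2^2+2\gamma_+C_0+\gamma_+^2\Phi^2 .$$
Therefore $S_N=O(\sqrt N)$ and $\sum_{n=1}^N\varphi(x_n)\le S_N/\gamma_-=O(\sqrt N)$.

If $\{\tau_n^{(k)}\}$ is bounded, then $\sum_n\psi^{(k)}(x_n)<\infty$. Otherwise $\psi^{(k)}(x_{n+1})\le C_0/\tau_n^{(k)}\to0$. Thus $\varphi(x_n)\to0$.

The ratios $t_n^{(k)}=\tau_{n+1}^{(k)}/\tau_n^{(k)}-1$ are bounded by some $C_1$, so
$$
\langle\tau_{n+1}-\tau_n,\psi(x_{n+1})\rangle\le C_0\sum_kt_n^{(k)}\le C_0(1+C_1)\sum_k\log\frac{\tau_{n+1}^{(k)}}{\tau_n^{(k)}} .
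$$
Now (3.2) gives $\sum_{n\le N}\Delta_n=O(\log N)$, and so $\sum_{n\le N}\nu_n^2=O(\sqrt N\log N)$. A nonnegative sequence whose averages tend to zero tends to zero along a set of density one.

2\. If $\Delta_n=0$, take $z_n=x_n$. Otherwise apply Ekeland's principle with $\alpha=\nu_n$ and $t=\nu_n/S_n$. In both cases $z_n$ minimises $M_{\tau_n}(\cdot,x_n,V_n)+\nu_n\|\cdot-z_n\|$ on $A$.

The sum and maximum rules give $\mu_p\ge0$ with $\sum\mu_p\le S_n$ such that the first estimate holds with $\nabla h(x_n)$ in place of $\nabla h(z_n)$ and with right-hand side $\nu_n$. Replacing the gradients costs at most $S_n\beta\|z_n-x_n\|\le\beta\nu_n$. Moreover, $\mu_p>0$ only if $c_p(z_n)\ge0$, and then $(h-g)(z_n)\le R_p(z_n)\le\beta\nu_n^2/(2S_n^2)$. This gives the second estimate.

3\. By part 1, a tail of the run lies in $D_\rho$. □

Statement 2 is a quantitative form of the approximate KKT conditions of [1].

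## 5. Illustrative examples

In Examples 5.1–5.3 all constraints are inequalities, $\tau_{\max}=+\infty$ and $x_{n+1}=y_n$. Unless stated otherwise, $\gamma_n=1$ and $\varepsilon_n=0$.

**Example 5.1** (the constant $\theta_m$ is optimal). Let $X=\mathbb R$, $A=[0,1]$, $a=1/(1+\sqrt m)$ and $q=1+(m-1)a^2=\theta_m\sqrt m$. Take $g_0(x)=x$, $h_0=0$ and
$$
h_1(x)=q\max\{x,0\},\quad g_1(x)=1-x+h_1(x),\qquad g_k(x)=a(1-x),\quad h_k=0\quad(k\ge2).
$$
Then $\varphi(x)=\sqrt m(1-x)$ on $A$. For $x>0$ we have $\Gamma(1,x,V)=0$, while $\|\Gamma(1,0,V)\|_1\le q=\theta_m\varphi(0)$. Thus (2.3) holds on $A$ with $z=1$, $\kappa=1$ and $\theta=\theta_m$.

Start from $x_0=0$ and $\tau_0=\psi(0)=(1,a,\dots,a)$, and always use the subgradient $0\in\partial h_1(0)$. Then $\langle\tau_0,\Gamma(z,0,V)\rangle=q$ for all $z\in A$. Hence $x_n=0\notin\Omega$ and $\tau_n=(n+1)\tau_0$ for all $n$.

**Example 5.2** (condition (4.4) is not sufficient for $m=2$). Let $X=\mathbb R^2$, $A=[0,1]^2$, $g_0(s,t)=t$, $h_0=0$, and on $A$ let
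$$
f_1(s,t)=1-\frac s2-\frac{s^2}2-t^2-\frac{ts(1-s)}4,\qquad f_2(s,t)=f_1(1-s,t).
$$
Both functions are strictly concave on $A$. Take $g_k=0$, and let $h_k$ be the upper envelope of the tangent planes to $-f_k$ at points of $A$. Then $h_k$ equals $-f_k$ on $A$ and is differentiable there.

All points with $t=1$ are feasible. We have $\partial f_k/\partial t<0$ on $A$ except at $(0,0)$ and $(1,0)$. At these two corners, the only violated constraint strictly decreases along the bottom edge. Hence $\delta(x,V,u(x))>0$ at every infeasible point, and (4.4) holds for the set $D$ of the two corners.

Start from $(0,0)$ with $\tau_0=(1,\sqrt2)$. On $A$, the model at $(0,0)$ is
$$t+\tau^{(1)}+\tfrac12\big(3\tau^{(2)}-\tau^{(1)}\big)s .$$
The method stays at $(0,0)$ and increases $\tau^{(1)}$ until $\tau^{(1)}>3\tau^{(2)}$. It then moves to $(1,0)$, and returns when $\tau^{(2)}>3\tau^{(1)}$. Ties cannot occur, since $\tau_n^{(1)}$ is rational and $\tau_n^{(2)}$ is not. The iterates cycle forever, and both parameters diverge.

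**Example 5.3** (the role of Assumption 4.2). Let $X=\mathbb R$, $A=[0,1]$, $m=1$, $g_0=h_0=h_1=0$ and $g_1(x)=x$. The constraint is regular on $A$. For $x_0=\tau_0=1$ and any nonincreasing tolerances in $(0,1]$, the points $x_{n+1}=\varepsilon_n/\tau_n$ form a run.

With $\gamma_n=1$ we have $\tau_{n+1}^2\ge\tau_n^2+2\varepsilon_n$, so the parameter diverges whenever $\sum\varepsilon_n=\infty$. With $\gamma_n=1/\varphi(x_{n+1})$ it diverges even for summable tolerances.

**Example 5.4** (an infinite dimensional problem). Let $G\subset\mathbb R^d$ be a bounded domain and $A=X=H_0^1(G)^q$. Minimise $\|x\|_X^2+\|x\|_{L^1}-h_0(x)$ subject to orthonormality of the components of $x$ in $L^2(G)$. Here $h_0$ is any convex function that is Lipschitz in the $L^2$ norm. Decompose the constraints by the polarisation identity, and use the safeguard (4.5) under Assumption 4.2 with $\tau_{\max}=+\infty$.

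The objective is coercive, so the iterates are bounded by (4.5). If $W$ is the $L^2$ Gram matrix of $x$ and $\varphi(x)$ is small, then $xW^{-1/2}$ is feasible and lies within $C\|x\|_X\varphi(x)$ of $x$. Hence Proposition 2.4 applies. Condition (C) follows from the compactness of the embedding $H_0^1(G)\subset L^2(G)$, and $g_0$ is uniformly convex.

By Theorems 4.7, 4.4 and 4.1, for every $x_0$ and $\tau_0$ the parameters converge, the iterates are relatively compact in norm, and all their limit points are feasible and critical.

## References

[1] R. Andreani, G. Haeser and J. M. Martínez, *On sequential optimality conditions for smooth constrained optimization*, Optimization **60** (2011), 627–641.

[2] F. J. Aragón Artacho and P. T. Vuong, *The boosted difference of convex functions algorithm for nonsmooth functions*, SIAM J. Optim. **30** (2020), 980–1006.

[3] G. Bigi and R. Tomassini, *Exact penalty methods with adaptive discretization for nonsmooth semi-infinite optimization*, arXiv:2611.03920, 2026.

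[4] R. S. Burachik, C. Y. Kaya and C. J. Price, *A primal-dual penalty method via rounded weighted-$\ell_1$ Lagrangian duality*, Optimization, 2021, doi:10.1080/02331934.2021.1934680.

[5] C. Cartis, N. I. M. Gould and Ph. L. Toint, *On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming*, SIAM J. Optim. **21** (2011), 1721–1739.

[6] M. V. Dolgopolik, *Exact penalty functions with multidimensional penalty parameter and adaptive penalty updates*, Optim. Lett. **16** (2022), 1281–1300.

[7] M. V. Dolgopolik, *Steering exact penalty DCA for nonsmooth DC optimisation problems with equality and inequality constraints*, arXiv:2107.01433.

[8] M. V. Dolgopolik, *Exact multidimensional penalty DCA for constrained nonsmooth DC optimization in Banach spaces*, Pure Appl. Funct. Anal. **8** (2023), 1357–1376.

[9] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. **47** (1974), 324–353.

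[10] H. He, R. Liu and S. Pan, *Proximal-linearized NEP method for composite optimization with set-inclusion and manifold constraints*, arXiv:2609.14564, 2026.

[11] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards **49** (1952), 263–265.

[12] A. D. Ioffe, *Regular points of Lipschitz functions*, Trans. Amer. Math. Soc. **251** (1979), 61–69.

[13] C. Kanzow and J. Krüger, *Convergence of the safeguarded augmented Lagrangian method under the Polyak–Łojasiewicz constraint qualification for constrained composite optimization*, arXiv:2606.25567, 2026.

[14] P. D. Khanh, V. V. H. Khoa, B. S. Mordukhovich, D. B. Tran and N. V. Vo, *Inexact DC algorithms in Hilbert spaces with applications to PDE-constrained optimization*, arXiv:2601.06622, 2026.

[15] H. A. Le Thi, V. N. Huynh and T. Pham Dinh, *DC programming and DCA for general DC programs*, in: Advanced Computational Methods for Knowledge Engineering, Springer, 2014, pp. 15–35.

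[16] H. A. Le Thi and T. Pham Dinh, *DC programming and DCA: thirty years of developments*, Math. Program. **169** (2018), 5–68.

[17] Z. Lu and Y. Zhang, *An augmented Lagrangian approach for sparse principal component analysis*, Math. Program. **135** (2012), 149–193.

[18] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Springer, Berlin, 1993.

[19] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, Singapore, 2002.
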